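\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Pe}{\mathbb{P}^\epsilon}
\newcommand{\Po}{\mathbb{P}^0}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mse}{\operatorname{mse}}
\newcommand{\mean}{\operatorname{mean}}

\title{Critical Sensor Strength for Filters of Multiple Timescale Oscillatory
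Systems, and a Stochastic Heat Equation Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the limit of the optimal filter for a slow diffusion that sets the
frequencies, of order $\eps^{-2}$, of fast rotating phases. The phases are
observed through finitely many harmonics of amplitude $\lambda$. The
coefficients are smooth, the slow dispersion does not depend on the phases, and
the frequencies diffuse nondegenerately. Partial correlation between slow and
observation noise is allowed if the observed frequencies stay away from zero.
The averaged filter is asymptotically exact for $\lambda\ll\eps^{-1/2}$. At
$\lambda\asymp\eps^{-1/2}$ the filter converges in law to a reduced filter whose
Zakai equation carries an additional, infinite dimensional white noise. For a
single complex tone with Brownian frequency in independent noise, this equation
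is the multiplicative stochastic heat equation. For that model, started from a
known state, we prove that the optimal mean square error at time $t$ is
asymptotic to $64\zeta(3)\pi^{-2}\eps^{-4}\lambda^{-8}$ whenever
$\eps^2\lambda^3\to0$ and $t\eps^4\lambda^8\to\infty$.
\end{abstract}

\section{Introduction}

The subject of this paper is the optimal filter for a slow process
$X^\eps\in\R^m$ coupled to fast phases
$Z^\eps\in\mathbb{T}^n=(\R/2\pi\mathbb{Z})^n$. The signal and the
$\R^d$-valued observation are
\begin{equation}\label{eq:sys}
\begin{aligned}
dX^\eps_t&=b(X^\eps_t,Z^\eps_t)\,dt+\sigma(X^\eps_t)\,dW_t,\\
dZ^\eps_t&=\eps^{-2}f(X^\eps_t)\,dt,\\
dY^\eps_t&=\big[h_0(X^\eps_t)+\lambda\,h(X^\eps_t,Z^\eps_t)\big]dt
+\alpha\,dW_t+\gamma\,dU_t .
\end{aligned}
\end{equation}
Here $W$ and $U$ are independent Brownian motions, $h$ has mean zero in $z$, and
$\lambda=\lambda_\eps\ge0$ is the strength of the oscillating part of the sensor.

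The aim of dimensional reduction is to compute the conditional law $\pi^\eps$ of
$X^\eps$ without carrying the fast variable. The usual answer is the averaged
filter, in which each coefficient is replaced by its mean over $z$. This
discards $h$ altogether. Yet a measured oscillation is often the main source of
information about the slow state, as it is for a drifting clock or a frequency
modulated carrier. We therefore ask how strong the sensor must be for averaging
to fail, and which reduced filter is correct when it does.

A count of Fourier modes suggests the first answer. In unit time, a band of
width $\eps^{-2}$ holds about $\eps^{-2}$ modes. The noise energy in the band
fluctuates by $\eps^{-1}$, and the oscillation adds $\lambda^2$ to it. The
relevant parameter should be
\[
\beta_\eps=\eps\lambda^2 .
\]

Earlier work on reduced filters mostly concerns a mixing fast process and a
sensor of fixed strength. Convergence to the averaged filter is proved in
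various settings in \cite{Kus90,KLS97,PSN10}. Imkeller, Namachchivaya, Perkowski
and Yeong \cite{INPY13} obtained the rate $\eps$. Beeson, Namachchivaya and
Perkowski \cite{BNP20a}, whose paper is our starting point, proved the same rate
when $\alpha\ne0$, and treated an intermediate timescale in \cite{BNP20b}. In
these results the limit is driven by the $d$-dimensional observation alone.

A separate line of work starts from a noisy image of a moving particle. Kim and
Lamacraft \cite{KL24} call this the planted directed polymer. They relate it to
the KPZ equation, observe a wedge in the log-posterior, and predict the scaling
of the error; see also \cite{GGLD26,MN26}. The stochastic heat equation is
described as a likelihood ratio in \cite{QRV22}, following \cite{Sha16}. In those
works a noise indexed by space and time is part of the model. In
Eq.~\eqref{eq:sys} there are finitely many Brownian motions, and the
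space--time noise is created by the limit. In this respect our result is related
to the weak disorder limits of \cite{AKQ14,DDP24}. Frequency tracking is a
classical engineering problem \cite{Pry75,Nat84}, but we know of no earlier
derivation of the limit or of the exact error asymptotics given below.

\begin{theorem*}[Main Result]
Assume the smoothness, nondegeneracy and frequency conditions $H_1$--$H_3$ of
Section~\ref{sec:problem}, fix a finite horizon, and let $\beta_\eps\to\beta$.
\begin{enumerate}[(i)]
\item If $\beta=0$, the averaged filter is asymptotically exact.
\item If $0<\beta<\infty$, then $\pi^\eps$ converges in law to the filter of the
averaged signal given one more observation: the autocorrelation function of $h$,
seen in white noise indexed by time and lag. If $h(x,\cdot)\not\equiv0$ for all
$x$, the averaged filter is not asymptotically exact.
\item If $\beta=\infty$ and the autocorrelation function determines $x$, then
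$\pi^\eps$ concentrates on the true slow path.
\end{enumerate}
For the model $dX=dW$, $dZ=\eps^{-2}X\,dt$,
$dY=\lambda(\cos Z,\sin Z)\,dt+dU$, the limit in (ii) is the normalized solution
of
\[
\partial_tu=\tfrac12\partial_x^2u+\beta\sqrt{\pi/2}\;u\,\dot{\mathcal W},
\]
where $\dot{\mathcal W}$ is space--time white noise under the reference measure.
Started from a known state, this model has optimal mean square error
$(64\zeta(3)\pi^{-2}+o(1))\,\eps^{-4}\lambda^{-8}$ as $\eps^2\lambda^3\to0$ and
$t\eps^4\lambda^8\to\infty$.
\end{theorem*}

The proof has two halves. Lagged products of the observation converge to the new
observation, so the filter has at least the information claimed. To show that it
has no more, we prove that these products account for the whole second moment of
the unnormalized filter. This device is familiar from the small subgraph
conditioning method \cite{Jan95}. The second moment is governed by resonances
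between two copies of the signal, which we resolve with correctors for the
complex Airy operator.

Section~\ref{sec:problem} gives the limit model and the full statements.
Section~\ref{sec:rep} represents the second moment by two copies of the signal,
and Section~\ref{sec:prelim} contains the resonance estimates. The general
theorem is proved in Section~\ref{sec:main}, and the frequency tracking results
in Section~\ref{sec:fm}.

\section{Problem Statement}\label{sec:problem}

We consider Eq.~\eqref{eq:sys} under a probability measure $\Q$, on $[0,T]$, and
along a sequence $\eps\to0$. The initial condition is independent of $(W,U)$,
and the law of $X^\eps_0$ converges weakly to some $\mu$. Nothing is assumed
about $Z^\eps_0$. By Skorokhod's representation we may take
$X^\eps_0\to X^0_0$ almost surely. We normalize
$\alpha\alpha^*+\gamma\gamma^*=I$, so that $B=\alpha W+\gamma U$ is a standard
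Brownian motion. The oscillating sensor is a real trigonometric polynomial,
\[
h(x,z)=\sum_{k\in\cH}h_k(x)e^{ik\cdot z},\qquad h_{-k}=\overline{h_k},
\]
where $\cH=-\cH\subset\mathbb{Z}^n\setminus\{0\}$ is finite. A star denotes the
conjugate transpose, and matrices carry the Frobenius inner product. Our
assumptions are the following.
\begin{itemize}
\item[$H_1$.] The functions $b,\sigma,h_0,h_k$ are smooth and bounded together
with all their derivatives. The function $f$ is smooth, with bounded derivatives
of every order at least one.
\item[$H_2$.] $\gamma\gamma^*\succ0$, and $Df(x)\sigma(x)$ has rank $n$ for
every $x$.
\item[$H_3$.] Either $\alpha=0$, or $\inf_x|k\cdot f(x)|>0$ for every $k\in\cH$.
\end{itemize}
The rank condition need not be uniform. For example, $\sigma=1$ and
$f(x)=2+\tanh x$ are allowed with $\alpha\neq0$.

\subsection{The Averaged Filter and the Limit Filter}

Let $\bar b$ be the mean of $b$ over $\mathbb{T}^n$. The averaged model is
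\[
dX^0_t=\bar b(X^0_t)\,dt+\sigma(X^0_t)\,dW_t,\qquad
dY^0_t=h_0(X^0_t)\,dt+dB_t ,
\]
and $\bar{\mathcal G}$ is the generator of $X^0$. All filters are taken to be
conditional laws of the slow path, on $\cC=C([0,T];\R^m)$. For a function
$\varphi$ on $\R^m$, $\pi_T(\varphi)$ is the integral of $\varphi(x_T)$. Thus
$\pi^\eps_T$ is the law of $X^\eps$ given
$\mathcal Y^\eps_T=\sigma(Y^\eps_s:s\le T)$. Let $\bar\pi_T[y]$ be the law of
$X^0$ given $Y^0=y$. The \emph{averaged filter} is $\bar\pi_T[Y^\eps]$. It is
well defined because the laws of $Y^\eps$ and $Y^0$ are both equivalent to
Wiener measure.

With the slow state frozen at $x$, the autocorrelation function of $h$ is the
real matrix
\[
C_x(r)=\int_{\mathbb{T}^n}h(x,z+rf(x))\,h(x,z)^*\frac{dz}{(2\pi)^n}
=\sum_{k\in\cH}h_k(x)h_k(x)^*e^{irk\cdot f(x)},\qquad r\ge0 .
\]
Let $\xi$ be a white noise on
$L^2_T=L^2((0,T)\times(0,\infty);\R^{d\times d})$, independent of $(X^0,Y^0)$.
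For $\psi\in L^2_T$ of bounded support and $0\le\beta<\infty$, put
\begin{equation}\label{eq:Xi}
\theta_\psi(x)=\int_0^T\!\!\int_0^\infty\la\psi(t,r),C_{x_t}(r)\ra\,dr\,dt,
\qquad
\Xi(\psi)=\beta\,\theta_\psi(X^0)+\xi(\psi).
\end{equation}
The \emph{limit filter} $\pi^\beta_T$ is the law of $X^0$ given $(Y^0,\Xi)$. This
filtering problem is singular, because a nonzero $C_x$ is not square integrable
in $r$.

The counterpart of $\Xi$ in the data is, for smooth compactly supported $\psi$,
the lagged product
\begin{equation}\label{eq:Xieps}
\Xi^\eps(\psi)=\frac1\eps\int_0^T\Big\la
\int_0^t\psi\Big(t,\frac{t-s}{\eps^2}\Big)dY^\eps_s,\;dY^\eps_t\Big\ra .
\end{equation}
Fix an orthonormal basis $(\psi_i)$ of $L^2_T$ in which each $\psi_i$ is smooth
and has compact support in some strip $(0,T)\times(j,j+1)$, $j=0,1,\dots$. Then
$\Xi(\psi)=\sum_i\la\psi,\psi_i\ra\Xi(\psi_i)$ whenever $\psi$ has bounded
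support. Write $\theta_i=\theta_{\psi_i}$. Reweighting the averaged filter gives
a probability measure that is computed from the data and involves no fast
variable:
\begin{equation}\label{eq:reduced}
\pi^{\eps,N}_T(dx)\;\propto\;
\exp\Big(\sum_{i\le N}\big[\beta\theta_i(x)\,\Xi^\eps(\psi_i)
-\tfrac12\beta^2\theta_i(x)^2\big]\Big)\,\bar\pi_T[Y^\eps](dx).
\end{equation}

\subsection{Notation and Main Theorems}

Let $\Po$ be the law of a pair $(Y,\Xi)$ consisting of a Brownian motion and an
independent white noise. Filters at a time $t\le T$ are defined as above, with
$t$ in place of $T$. Spaces of measures carry the weak topology.

\begin{theorem}\label{thm:main}
Assume $H_1$--$H_3$ and $\beta_\eps\to\beta\in[0,\infty]$. Let $F\in C_b(\cC)$.
\begin{enumerate}[(a)]
\item If $\beta<\infty$, then
$(X^\eps,Y^\eps,\pi^\eps_T)\Rightarrow(X^0,Y^0,\pi^\beta_T)$, and
\[
\lim_{N\to\infty}\lim_{\eps\to0}
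\E_\Q\big|\pi^\eps_T(F)-\pi^{\eps,N}_T(F)\big|=0 .
\]
\item If $0<\beta<\infty$, the law of $(Y^0,\Xi)$ up to time $t$ has a density
$L_t$ with respect to $\Po$. Put $\rho^\beta_t=L_t\pi^\beta_t$. For
$\varphi\in C^2_b(\R^m)$, the map
$(s,r)\mapsto\rho^\beta_s(\varphi\,C_\cdot(r))$ lies in $L^2_T$, $\Po$-a.s., and
\begin{equation}\label{eq:zakai}
\begin{aligned}
\rho^\beta_t(\varphi)=\mu(\varphi)
&+\int_0^t\rho^\beta_s(\bar{\mathcal G}\varphi)\,ds
+\int_0^t\la\rho^\beta_s(\varphi h_0+\alpha\sigma^*\nabla\varphi),dY_s\ra\\
&+\beta\int_0^t\!\!\int_0^\infty
\la\rho^\beta_s(\varphi\,C_\cdot(r)),\Xi(ds,dr)\ra .
\end{aligned}
\end{equation}
\item If $\beta=0$, then $\E_\Q|\pi^\eps_T(F)-\bar\pi_T[Y^\eps](F)|\to0$. If
$0<\beta<\infty$ and $h(x,\cdot)\not\equiv0$ for every $x$, there are $t\le T$
and $\varphi\in C^2_b$ with
$\lim_{\eps}\E_\Q|\pi^\eps_t(\varphi)-\bar\pi_t[Y^\eps](\varphi)|>0$.
\item If $\beta=\infty$ and $x\mapsto C_x$ is injective, then
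$\E_\Q|\pi^\eps_T(F)-F(X^\eps)|\to0$.
\end{enumerate}
\end{theorem}

The second theorem concerns the frequency tracking model
\begin{equation}\label{eq:fm}
dX_t=dW_t,\qquad dZ_t=\eps^{-2}X_t\,dt,\qquad
dY_t=\lambda(\cos Z_t,\sin Z_t)\,dt+dU_t ,
\end{equation}
which satisfies $H_1$--$H_3$ with $m=n=1$, $d=2$ and $\alpha=0$.

\begin{theorem}\label{thm:fm}
Consider Eq.~\eqref{eq:fm}.
\begin{enumerate}[(a)]
\item If $0<\beta<\infty$, then $\rho^\beta_t(\varphi)=\int\varphi\,u_t\,dx$ for
$t>0$, where $u$ is the It\^o solution of
\begin{equation}\label{eq:she}
\partial_tu=\tfrac12\partial_x^2u+\nu\,u\,\dot{\mathcal W},\qquad
u_0=\mu,\qquad\nu=\beta\sqrt{\pi/2}.
\end{equation}
Here $\mathcal W$ is a linear function of $\Xi$ and is space--time white noise
under $\Po$. Thus $\log u$ is the Hopf--Cole solution of the KPZ equation.
\item Let $X_0=Z_0=0$ and
$\mse(\eps,\lambda,t)=\E|X_t-\E[X_t\,|\,Y_s,s\le t]|^2$. Along any sequence of
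positive parameters with $\eps^2\lambda^3\to0$ and
$t\eps^4\lambda^8\to\infty$,
\[
\eps^4\lambda^8\,\mse(\eps,\lambda,t)\longrightarrow\frac{64\,\zeta(3)}{\pi^2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The two limits in Theorem~\ref{thm:fm}(b) may be taken at any relative speed. At
fixed $t$ the formula covers the whole range
$\eps^{-1/2}\ll\lambda\ll\eps^{-2/3}$. The error is nondecreasing in $t$ (see
Section~\ref{sec:uniform}), so the choice $\eps=1$ gives the steady state error
of the optimal frequency demodulator at low signal strength:
$\mse(1,\lambda,\infty)\sim64\zeta(3)\pi^{-2}\lambda^{-8}$ as $\lambda\to0$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} does not contain the theorem of \cite{BNP20a}. There the
fast process is elliptic, $\sigma$ may depend on it, and a rate is obtained.
Here the frozen fast process does not mix, so the semigroup estimates of
\cite{INPY13,BNP20a} are not available, and we claim no rate. The lack of mixing
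is what makes the last term of Eq.~\eqref{eq:zakai} singular.
\end{remark}

\subsection{Change of Probability Measure}

Put $H=h_0+\lambda h$ and
\[
D=\exp\Big(\int_0^T\la H(X^\eps_t,Z^\eps_t),dY^\eps_t\ra
-\frac12\int_0^T|H(X^\eps_t,Z^\eps_t)|^2dt\Big),\qquad d\Pe=D^{-1}d\Q .
\]
Under $\Pe$, $Y^\eps$ is a Brownian motion. The unnormalized filter is
$\rho^\eps_T(F)=\E_{\Pe}[F(X^\eps)D\,|\,\mathcal Y^\eps_T]$. For bounded
$\mathcal Y^\eps_T$-measurable $G$ it satisfies
\begin{equation}\label{eq:KS}
\E_{\Pe}[\rho^\eps_T(F)G]=\E_\Q[F(X^\eps)G],\qquad
\rho^\eps_T(F)=\rho^\eps_T(1)\,\pi^\eps_T(F).
\end{equation}

\section{Probabilistic Representation of the Second Moment}\label{sec:rep}

Let $\bW=(W,W')$ be a pair of standard Brownian motions with
$d\la W,W'\ra_t=\alpha^*\alpha\,dt$. Starting from two independent copies of the
initial condition, solve
\begin{equation}\label{eq:rep}
\begin{aligned}
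dX&=[b(X,Z)+\sigma(X)\alpha^*H(X',Z')]\,dt+\sigma(X)\,dW,
&dZ&=\eps^{-2}f(X)\,dt,\\
dX'&=[b(X',Z')+\sigma(X')\alpha^*H(X,Z)]\,dt+\sigma(X')\,dW',
&dZ'&=\eps^{-2}f(X')\,dt .
\end{aligned}
\end{equation}
Write $\bX=(X,X')$. Let $\bX^0=(X^0,X^{0\prime})$ solve the same slow equations
with $\bar b,h_0$ in place of $b,H$, from the limiting initial conditions.

\begin{lemma}\label{lem:rep}
For bounded measurable $F$,
\begin{equation}\label{eq:second}
\E_{\Pe}\big[\rho^\eps_T(F)^2\big]
=\E\Big[F(X)F(X')\exp\int_0^T\la H(X,Z),H(X',Z')\ra\,dt\Big].
\end{equation}
Let $\vartheta:\cC\to L^2_T$ be bounded and measurable, and let $\rho^\vartheta$
be the unnormalized filter, relative to $\Po$, of the averaged signal given
$(Y^0,\vartheta(X^0)+\xi)$. Then
\begin{equation}\label{eq:second0}
\E_{\Po}\big[\rho^\vartheta(F)^2\big]
=\E\Big[F(X^0)F(X^{0\prime})\exp\Big(\int_0^T\la h_0(X^0),h_0(X^{0\prime})\ra\,dt
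+\la\vartheta(X^0),\vartheta(X^{0\prime})\ra\Big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Under $\Pe$, the process $W+\alpha^*\int H\,dt$ is a Brownian motion. It equals
$\alpha^*Y^\eps+W^\perp$, where $W^\perp$ is independent of $Y^\eps$ and has
covariance $I-\alpha^*\alpha$. The slow equation becomes
\[
dX=(b-\sigma\alpha^*H)\,dt+\sigma(\alpha^*dY^\eps+dW^\perp).
\]
Solve it a second time with the same $Y^\eps$ and with independent copies of
$W^\perp$ and of the initial condition. The left side of Eq.~\eqref{eq:second}
is then $\E[F(X)F(X')DD']$. The product $DD'$ is $\exp\int\la H,H'\ra dt$ times
the stochastic exponential of $\int\la H+H',dY^\eps\ra$. Using the latter as a
density gives $Y^\eps$ the drift $H+H'$, which leads to Eq.~\eqref{eq:rep}.

For Eq.~\eqref{eq:second0}, the Cameron--Martin theorem multiplies the
likelihood by $\exp(\Xi(\vartheta)-\frac12\|\vartheta\|^2)$. Integrating the
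product of two such factors over the white noise gives
$\exp\la\vartheta,\vartheta'\ra$. The rest of the argument is unchanged.
\end{proof}

For $q=(k,l)\in\mathbb{Z}^{2n}$ and $\bx=(x,x')$, define
\[
\Theta^q=k\cdot Z-l\cdot Z',\qquad\omega_q(\bx)=k\cdot f(x)-l\cdot f(x'),
\qquad\text{so that}\quad d\Theta^q=\eps^{-2}\omega_q(\bX)\,dt .
\]
The leading part of the exponent in Eq.~\eqref{eq:second} is
\begin{equation}\label{eq:overlap}
\lambda^2\int_0^T\la h(X,Z),h(X',Z')\ra\,dt
=\beta_\eps\sum_{q\in\cH^2}\frac1\eps\int_0^Tc_q(\bX)e^{i\Theta^q}dt,
\qquad c_q(\bx)=h_l(x')^*h_k(x).
\end{equation}
Let $M^q$ be the martingale part of $\omega_q(\bX)$. Write
$d\la M^q,M^{q'}\ra=a_{qq'}(\bX)\,dt$ and $a_q=a_{qq}$. By $H_2$ we have
$\alpha^*\alpha\prec I$, so $\bW$ is nondegenerate. Together with the rank
condition, this shows that $(q,q')\mapsto a_{qq'}(\bx)$ is a positive definite
bilinear form for every $\bx$.

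In particular $\omega_q(\bX^0)$ spends no time at any fixed level, and its local
times are jointly continuous \cite[Theorem VI.1.7]{RY99}. We write
$\delta(\omega_q)\,dt$ for $a_q(\bX^0_t)^{-1}$ times the local time measure at
zero. For continuous $c$ and integrable $g$, the occupation formula gives
\begin{equation}\label{eq:occ}
\lim_{\eta\to0}\int_0^Tc(\bX^0)\,\frac1\eta\,
g\Big(\frac{\omega_q(\bX^0)}\eta\Big)dt
=\Big(\int g\Big)\int_0^Tc(\bX^0)\,\delta(\omega_q)\,dt\quad\text{a.s.}
\end{equation}
Both second moments will be expressed through
\[
\Lambda=\pi\sum_{q\in\cH^2}\int_0^T|c_q(\bX^0)|^2\,\delta(\omega_q)\,dt .
\]

\section{Preliminary Estimates}\label{sec:prelim}

In this section $H_1$--$H_3$ hold, $\beta_\eps$ is bounded, $\eps$ is small and
$q\ne0$. The resonance $\omega_q=0$ has width
\[
\ell=\eps^{2/3},\qquad\text{so that}\quad
\lambda\le C\ell^{-3/4},\quad\eps^2\lambda\le C\ell^{9/4}.
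\]
We write $\la y\ra=(1+y^2)^{1/2}$ for real $y$. In stochastic differentials,
$O(a)$ is an adapted process bounded by $Ca$ with $C$ deterministic. A family of
random variables $R_\eps$ is \emph{exponentially bounded} if
$\limsup_\eps\E e^{p|R_\eps|}<\infty$ for all $p$. For processes the term refers
to the supremum over $[0,T]$. A continuous martingale started at zero is
exponentially bounded if its bracket is. This follows from
$\E e^{pM_T}\le(\E e^{2p^2\la M\ra_T})^{1/2}$ and Doob's inequality.

\subsection{Estimates on the Slow Variables}

When $\alpha\ne0$, Eq.~\eqref{eq:rep} has a drift of size $\lambda$. We remove
it first.

\begin{lemma}\label{lem:drift}
Let $u$ be a smooth real function on $\R^{2m}$ whose derivatives of order at
least one are bounded, and let $M^u$ be the martingale part of $u(\bX)$. There
is a real process $\tilde u$, linear in $u$, with
\[
\tilde u=u(\bX)+O(\ell^{9/4}),\qquad
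d\tilde u=O(1)\,dt+dM^u+O(\ell^{9/4})\,d\bW .
\]
Consequently $\sup_{t\le T}|\bX_t|$ is bounded in probability. Moreover, with
$y^q=\tilde\omega_q/\ell$, the variable
\[
N^q=\frac1\ell\int_0^T\la y^q_t\ra^{-2}\,1_\cB(\bX_t)\,dt
\]
is exponentially bounded for every ball $\cB\subset\R^{2m}$.
\end{lemma}

\begin{proof}
If $\alpha=0$, take $\tilde u=u(\bX)$. Otherwise, the drift of $u(\bX)$ is $O(1)$
plus finitely many terms $\lambda p(\bX)e^{ik\cdot Z}$ and
$\lambda p(\bX)e^{ik\cdot Z'}$, with $k\in\cH$ and $p\in C_b^\infty$. For each
term of the first kind subtract
$\eps^2\lambda\,p(\bX)e^{ik\cdot Z}/(ik\cdot f(X))$ from $u(\bX)$, and do
likewise for the second kind. By $H_3$, $p/(k\cdot f)\in C_b^\infty$.
Differentiating the phase cancels the large drift, and what remains is
$\eps^2\lambda[O(1+\lambda)dt+O(1)d\bW]$. This proves the first claim. The
second follows by taking for $u$ the coordinate functions.

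For the last claim, apply It\^o's formula to $\ell\,\Gamma(y^q)$ with
$\Gamma'=\arctan$:
\[
\frac1{2\ell}\int_0^T\la y^q\ra^{-2}d\la\tilde\omega_q\ra
\le\frac\pi2\,|\tilde\omega_q(T)-\tilde\omega_q(0)|
+\Big|\int_0^T\arctan(y^q)\,d\tilde\omega_q\Big| .
\]
The right side is exponentially bounded, since $\tilde\omega_q$ has bounded
drift and diffusion coefficients. While $\bX\in\cB$, the quadratic variation
satisfies $d\la\tilde\omega_q\ra\ge c\,dt$.
\end{proof}

\subsection{Estimates for the Corrector Term}

We use the corrector method of \cite{PSV77}. In the resonant layer, the role of
the fast generator is played by the complex Airy operator
\[
\mathcal A_q=\tfrac12a_q(\bx)\,\partial_y^2+iy .
\]
Call a smooth function $\Phi(\bx,y)$ \emph{admissible} if it vanishes for $\bx$
outside a ball $\cB$ and
$|\partial_\bx^j\partial_y^p\Phi|\le C\la y\ra^{-1-p}$ for $|j|+p\le2$.

\begin{lemma}\label{lem:ito}
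If $\Phi$ is admissible, there is an exponentially bounded process $R$ such that
\begin{equation}\label{eq:ito}
\frac1{\ell^2}\int_0^t(\mathcal A_q\Phi)(\bX,y^q)\,e^{i\Theta^q}ds
+\frac1\ell\int_0^t\Phi_y(\bX,y^q)\,e^{i\Theta^q}dM^q=\ell^{-1/4}R_t .
\end{equation}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\Phi(\bX,y^q)e^{i\Theta^q}$. Since $\eps^2=\ell^3$,
Lemma~\ref{lem:drift} gives
\[
d\Theta^q=\big(\ell^{-2}y^q+O(\ell^{-3/4})\big)dt,\qquad
dy^q=O(\ell^{-1})\,dt+\ell^{-1}dM^q+O(\ell^{5/4})\,d\bW .
\]
Apart from the two integrals in Eq.~\eqref{eq:ito}, we obtain bounded boundary
terms, a martingale with bounded integrand, and a drift. The error in
$d\Theta^q$ and the pure $\bx$-derivatives contribute at most
$C\ell^{-3/4}\la y^q\ra^{-1}1_\cB$ to this drift. The drift of $y^q$, the mixed
derivatives and the error in the bracket of $y^q$ contribute at most
$C\ell^{-1}\la y^q\ra^{-2}1_\cB$. Since
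$2\ell^{-3/4}\la y\ra^{-1}\le\ell^{-1/4}+\ell^{-5/4}\la y\ra^{-2}$, the drift
integrates to at most $C\ell^{-1/4}(1+N^q)$.
\end{proof}

The basic corrector is
\[
\chi(a,y)=\int_0^\infty e^{iyr-ar^3/6}\,dr,\qquad a>0 .
\]
Integrating the $r$-derivative of the integrand gives
$\frac a2\chi_{yy}+iy\chi=-1$. The integrand of
$\partial_a^j\partial_y^p\chi$ vanishes to order at least $p$ at $r=0$. Hence
$p+1$ integrations by parts give
$|\partial_a^j\partial_y^p\chi|\le C\la y\ra^{-1-p}$, locally uniformly in $a$.
By Plancherel's theorem,
\begin{equation}\label{eq:sum}
a\int_\R|\chi_y(a,y)|^2dy=2\pi a\int_0^\infty r^2e^{-ar^3/3}dr=2\pi .
\end{equation}

\begin{lemma}\label{lem:avg}
For $c\in C_c^\infty(\R^{2m})$,
\begin{equation}\label{eq:corr}
\frac1\eps\int_0^tc(\bX)e^{i\Theta^q}ds
=\ell^{-1/2}\int_0^tc(\bX)\,\chi_y(a_q(\bX),y^q)\,e^{i\Theta^q}dM^q
+\ell^{1/4}R_t ,
\end{equation}
where the martingale term and $R$ are exponentially bounded. For any smooth $c$,
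the supremum over $t\le T$ of the left side is bounded in probability. Finally,
$\bX\to\bX^0$ uniformly on $[0,T]$ in probability.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:ito} with $\Phi=c(\bx)\chi(a_q(\bx),y)$ and multiply by
$\ell^{1/2}$. The real and imaginary parts of the martingale term have brackets
at most $CN^q$. General smooth $c$ are handled by a cutoff, since $\sup|\bX|$ is
bounded in probability.

It follows that the time integrals of the terms containing $\lambda h$ in
Eq.~\eqref{eq:rep} are of order $\eps\lambda\to0$ in probability. On compact
sets, $b-\bar b$ is a uniform limit of trigonometric polynomials in $z$ with
smooth coefficients and no constant term, so its time integral also tends to
zero. Thus $\bX$ solves the integral equation of $\bX^0$ up to an adapted error
that tends to zero uniformly in probability. That equation has Lipschitz
coefficients. We conclude by stopping when the error exceeds a small constant
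and applying Gr\"onwall's lemma.
\end{proof}

If we set $\alpha=0$ in Eq.~\eqref{eq:rep}, its first line is the signal of
Eq.~\eqref{eq:sys}, which does not involve $\lambda$. So, for arbitrary
$\lambda$, smooth $c$ and $k\ne0$, we have under $\Q$
\begin{equation}\label{eq:single}
X^\eps\to X^0\ \text{in probability},\qquad
\sup_{t\le T}\Big|\frac1\eps\int_0^tc(X^\eps)e^{ik\cdot Z^\eps}ds\Big|
\ \text{is bounded in probability}.
\end{equation}

\subsection{Averages in the Resonant Layer}

The next lemma computes the brackets of the martingales in Eq.~\eqref{eq:corr}.

\begin{lemma}\label{lem:layer}
Let $G(\bx,y)$ be continuous, vanish for $\bx$ outside a ball, and satisfy
$|G|\le C\la y\ra^{-4}$. The following limits hold in probability.
\begin{enumerate}[(i)]
\item $\ell^{-1}\int_0^TG(\bX,y^q)\,dt\to
\int_0^T\big(\int_\R G(\bX^0,y)\,dy\big)\,\delta(\omega_q)\,dt$.
\item $\ell^{-1}\int_0^TG(\bX,y^q)\,e^{i\Theta^q}dt\to0$.
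\item $\ell^{-1}\int_0^T\la y^q\ra^{-2}\la y^{q'}\ra^{-2}dt\to0$ if $q$ and $q'$
are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a ball $\cB$ slightly larger than the given one. For any $\delta>0$, $G$ is
within $\delta\la y\ra^{-2}1_\cB$ of a finite sum of products $\phi(\bx)g(y)$,
where $\phi\in C_c^\infty$ and $g(y)=\int\hat g(r)e^{iry}dr$ with
$\hat g\in C_c^\infty$. The resulting error in (i) and (ii) is at most
$\delta N^q$. It is therefore enough to treat such products.

(i) By linearity we may instead assume that $g$ is continuous, $g\ge0$ and
$\int g=1$. For $\eta\ge\ell$ set
$A^\eta_t=\int_0^t\eta^{-1}g(\tilde\omega_q/\eta)\,d\la\tilde\omega_q\ra$.
Define $\Gamma$ by $\Gamma(0)=0$ and $\Gamma'(v)=\int_{v/\eta}^{v/\ell}g$.
It\^o's formula gives
\[
\tfrac12(A^\ell_t-A^\eta_t)
=\Gamma(\tilde\omega_q(t))-\Gamma(\tilde\omega_q(0))
-\int_0^t\Gamma'(\tilde\omega_q)\,d\tilde\omega_q .
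\]
We have $|\Gamma'(v)|\le\int_{|y|\ge|v|/\eta}g$. This bound is continuous in
$v$, is at most one, does not depend on $\eps$, and tends to zero with $\eta$
for $v\ne0$. Also $\tilde\omega_q$ has bounded coefficients and converges
uniformly in probability to $\omega_q(\bX^0)$, which spends no time at zero. So
the right side tends to zero in probability when first $\eps\to0$ and then
$\eta\to0$. In the same iterated limit, $A^\eta_t$ tends to the local time of
$\omega_q(\bX^0)$ at zero. Hence $A^\ell_t$ converges to that local time for
each $t$, and the measures $dA^\ell$ converge weakly in probability. Now
integrate the weight $\phi(\bX)\,(d\la\tilde\omega_q\ra/dt)^{-1}$, which
converges uniformly to the continuous process $(\phi/a_q)(\bX^0)$.

(ii) Put
\[
\Phi(\bx,y)=\phi(\bx)\int_\R e^{iry}S(a_q(\bx),r)\,dr,\qquad
S(a,r)=\int_{-\infty}^re^{-a(r^3-s^3)/6}\,\hat g(s)\,ds .
\]
The function $S(a,\cdot)$ vanishes for large negative $r$, and is a multiple of
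$e^{-ar^3/6}$ for large positive $r$. It and its $a$-derivatives are Schwartz
functions, locally uniformly in $a$, so $\Phi$ is admissible. From
$\partial_rS+\frac a2r^2S=\hat g$ we get $\mathcal A_q\Phi=-\phi g$. By
Lemma~\ref{lem:ito}, the integral in (ii) equals
$\int_0^T\Phi_ye^{i\Theta^q}dM^q-\ell^{3/4}R_T$. The first term has second moment
at most $C\ell\,\E N^q\to0$.

(iii) We may stop at the exit time $\tau$ of $\bX$ from a large ball. Before
$\tau$, the diffusion matrix of $v=(\tilde\omega_q,\tilde\omega_{q'})$ lies
between $c_1I$ and $c_2I$, with $c_1>0$. Let $\varrho=(\ell^2+|v|^2)^{1/2}$, and
choose $p\in(0,1)$ with $(1-p)c_2\le c_1/2$. The Hessian of $\varrho^p$ has one
eigenvalue equal to $p\varrho^{p-2}$, and the other is at least
$-p(1-p)\varrho^{p-2}$. So the drift of $\varrho^p$ is at least
\[
\tfrac14pc_1\varrho^{p-2}-C\varrho^{p-1}\ge\tfrac18pc_1\varrho^{p-2}-C' .
\]
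Since $\varrho$ is bounded before $\tau$, this gives
$\E\int_0^{T\wedge\tau}\varrho^{p-2}dt\le C$. Finally,
$\ell^{-1}\la y^q\ra^{-2}\la y^{q'}\ra^{-2}\le\ell\varrho^{-2}
\le\ell^{1-p}\varrho^{p-2}$.
\end{proof}

\section{Main Analysis}\label{sec:main}

Assumptions $H_1$--$H_3$ remain in force.

\subsection{Moment Estimate for the Unnormalized Filter}

Call $F\in C_b(\cC)$ \emph{localized} if it is nonnegative and vanishes on all
paths that leave some fixed ball.

\begin{lemma}\label{lem:moment}
If $\beta_\eps\to\beta<\infty$ and $F$ is localized, then
\[
\E_{\Pe}\big[\rho^\eps_T(F)^2\big]\to\mathfrak m(F):=
\E\Big[F(X^0)F(X^{0\prime})
\exp\Big(\int_0^T\la h_0(X^0),h_0(X^{0\prime})\ra\,dt+\beta^2\Lambda\Big)\Big]
<\infty .
\]
\end{lemma}

\begin{proof}
In Eq.~\eqref{eq:second} we may multiply the coefficients of the oscillating
terms by a smooth cutoff in $\bx$ that equals one along all paths with
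$F(X)F(X')\ne0$. This changes neither side of the claim, so we take these
coefficients to have compact support. By Lemma~\ref{lem:avg}, the cross terms
between $h_0$ and $\lambda h$ are $\eps\lambda$ times an exponentially bounded
variable. Applying the same lemma to Eq.~\eqref{eq:overlap}, the exponent
becomes
\[
\int_0^T\la h_0(X),h_0(X')\ra\,dt+\beta_\eps\cM_T+\ell^{1/4}R .
\]
Here $R$ is exponentially bounded, and $\cM$ is the sum over $q\in\cH^2$ of the
martingale terms of Eq.~\eqref{eq:corr} with $c=c_q$. It is real, because the
terms $q$ and $-q$ are conjugate. Its bracket is
\[
\la\cM\ra_T=\sum_{q,q'\in\cH^2}\frac1\ell\int_0^T
c_q\overline{c_{q'}}\,a_{qq'}\,
\chi_y(a_q,y^q)\,\overline{\chi_y(a_{q'},y^{q'})}\;e^{i\Theta^{q-q'}}dt
\le C\sum_qN^q .
\]
Terms with $q,q'$ linearly independent vanish in the limit by
Lemma~\ref{lem:layer}(iii). If $q\ne q'$ are parallel, then $y^q$ and $y^{q'}$
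are fixed nonzero multiples of $y^{q-q'}$, and the term vanishes by
Lemma~\ref{lem:layer}(ii) applied to $q-q'$. For $q=q'$ we use
Lemma~\ref{lem:layer}(i) and Eq.~\eqref{eq:sum}. Altogether,
$\la\cM\ra_T\to2\Lambda$ in probability.

Let $\mathcal E$ denote the stochastic exponential at time $T$. We have shown
that the second moment is $\E[\Gamma_\eps\,\mathcal E(\beta_\eps\cM)]$, where
$\Gamma_\eps$ converges in probability to the integrand of $\mathfrak m(F)$.
Both factors are bounded in every $L^p$, so $\Gamma_\eps$ converges in $L^2$. It
remains to show that $\mathcal E(\beta_\eps\cM)\to1$ weakly in $L^2$.

It suffices to test against $\zeta\,\mathcal E(V)$, where $\zeta$ is a bounded
function of the initial data and $V=\int\la u,d\bW\ra$ with $u$ bounded and
deterministic. We have
\[
\mathcal E(\beta_\eps\cM)\,\mathcal E(V)
=\mathcal E(\beta_\eps\cM+V)\,e^{\beta_\eps\la\cM,V\ra_T},\qquad
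|\la\cM,V\ra_T|\le C\ell^{1/2}\sum_qN^q .
\]
The last factor tends to one in $L^2$. By Novikov's criterion,
$\E[\zeta\,\mathcal E(\beta_\eps\cM+V)]=\E\zeta=\E[\zeta\,\mathcal E(V)]$. This
proves the weak convergence.
\end{proof}

\subsection{Convergence of the Lagged Products}

Set $O^\eps=(Y^\eps,(\Xi^\eps(\psi_i))_i)$ and $O^0=(Y^0,(\Xi(\psi_i))_i)$. These
take values in the Polish space
$\mathcal O=C([0,T];\R^d)\times\R^{\mathbb N}$, on which we also regard $\Po$ as
defined.

\begin{lemma}\label{lem:lag}
Under $\Pe$, the law of $O^\eps$ converges to $\Po$. Under $\Q$, if
$\beta_\eps\to\beta<\infty$, then $(X^\eps,O^\eps)\Rightarrow(X^0,O^0)$. If
$\beta_\eps\to\infty$, then $\Xi^\eps(\psi_i)/\beta_\eps\to\theta_i(X^0)$ in
$\Q$-probability.
\end{lemma}

\begin{proof}
Work under $\Q$. Fix $\psi=\psi_i$, supported in $\{t\ge t_0,\ r\le r_0\}$, and
take $r_0\eps^2<t_0$. Write $H_t=H(X^\eps_t,Z^\eps_t)$ and
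$\eta_t=\eps^{-1}\int_0^t\psi(t,(t-s)/\eps^2)\,dB_s$. Substituting
$dY^\eps=H\,dt+dB$ in Eq.~\eqref{eq:Xieps} gives four terms.

\emph{Noise against noise.} This term is
$\xi^\eps(\psi)=\int_0^T\la\eta_t,dB_t\ra$. The Gaussian process $\eta$ has
bounded variance, and is independent at time distances larger than $r_0\eps^2$.
Hence, in $L^2$,
\[
\int_0^t\eta_s\,ds\to0,\qquad
\int_0^t\la\eta_s,\eta'_s\ra\,ds\to\int_0^t\!\!\int_0^\infty\la\psi,\psi'\ra\,dr\,ds,
\]
where $\eta'$ is built from another basis element $\psi'$, or the same one. The
martingale central limit theorem \cite[Theorem 7.1.4]{EK86} gives
$(W,U,\xi^\eps)\Rightarrow(W,U,\xi)$, with $\xi$ an independent white noise. The
law of $(B,\xi^\eps)$ is that of $O^\eps$ under $\Pe$, so the first claim
follows.

\emph{Earlier signal against later noise.} This is a stochastic integral with
integrand $O(\eps(1+\lambda))$.

\emph{Earlier noise against later signal.} This term is
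$\int_0^T\la H_t,\eta_t\ra dt$. Put $t^-=t-r_0\eps^2$ and
$H^-_t=H(X^\eps_{t^-},Z^\eps_{t^-}+r_0f(X^\eps_{t^-}))$. Over $[t^-,t]$ the slow
variable moves by $O(\eps)$ in $L^2$, and $f$ is Lipschitz, so
$\|H_t-H^-_t\|_2\le C\eps(1+\lambda)$. The variable $\la H^-_t,\eta_t\ra$ has
conditional mean zero given the past up to $t^-$. These variables are therefore
orthogonal at time distances larger than $r_0\eps^2$. The whole term is
$O(\eps(1+\lambda))$ in $L^1$.

\emph{Signal against signal.} This term is
$\eps\iint\la H_t,\psi(t,r)H_{t-\eps^2r}\ra\,dr\,dt$. By the same bound on the
slow increments, it equals
\[
\beta_\eps\iint\big\la h(X^\eps_t,Z^\eps_t),\,
\psi(t,r)\,h\big(X^\eps_t,Z^\eps_t-rf(X^\eps_t)\big)\big\ra\,dr\,dt
\]
up to an $L^1$ error $O(\eps(1+\lambda)+\eps\beta_\eps)$. The integrand is a
trigonometric polynomial in $Z^\eps_t$ with constant term
$\la\psi(t,r),C_{X^\eps_t}(r)\ra$. For each $r$, the time integrals of the other
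terms tend to zero by Eq.~\eqref{eq:single} and an integration by parts in $t$.
By bounded convergence, the double integral tends to $\theta_\psi(X^0)$.

We have shown that, in probability,
\[
\Xi^\eps(\psi)=\xi^\eps(\psi)+\beta_\eps\big(\theta_\psi(X^0)+o(1)\big)
+O(\eps(1+\lambda)).
\]
Since $\eps\lambda=(\eps\beta_\eps)^{1/2}$, this gives the last claim. If
$\beta<\infty$, then also $(X^\eps,Y^\eps)\to(X^0,Y^0)$ in probability by
Eq.~\eqref{eq:single}. This limit is a fixed measurable function of
$(X^0_0,W,U)$, and the second claim follows.
\end{proof}

\subsection{Estimates of the Filter Error}

\begin{lemma}\label{lem:suff}
Let $\beta_\eps\to\beta<\infty$. The law of $O^0$ is absolutely continuous with
respect to $\Po$. For $F\in C_b(\cC)$ and $G\in C_b(\mathcal O)$,
\begin{equation}\label{eq:key}
\lim_{\eps\to0}\E_\Q\big|\pi^\eps_T(F)-G(O^\eps)\big|
=\E\big|\pi^\beta_T(F)-G(O^0)\big| .
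\end{equation}
The same holds for bounded $G(y,\xi_1,\dots,\xi_N)$ that are measurable in $y$
and continuous in $(\xi_1,\dots,\xi_N)$.
\end{lemma}

\begin{proof}
First let $F$ be localized, and let $\|\cdot\|$ be the norm of $L^2(\Po)$. For
$G\in C_b(\mathcal O)$, Eq.~\eqref{eq:KS} and Lemma~\ref{lem:lag} give
\[
\E_{\Pe}[\rho^\eps_T(F)G(O^\eps)]\to\E[F(X^0)G(O^0)] .
\]
By Lemma~\ref{lem:moment} and the Cauchy--Schwarz inequality, the limit is at
most $\mathfrak m(F)^{1/2}\|G\|$. So the measure $\E[F(X^0);O^0\in\cdot\,]$ has a
density $\rho^\beta_T(F)$ with respect to $\Po$, and
$\|\rho^\beta_T(F)\|^2\le\mathfrak m(F)$.

For the reverse inequality, take an independent white noise $\xi'$ and degrade
the observation to
\[
\Xi^\eta(\psi)=\Xi(e^{-\eta r/2}\psi)+\xi'\big((1-e^{-\eta r})^{1/2}\psi\big),
\qquad\eta>0 .
\]
Under $\Po$ this is again a white noise. In the model of Eq.~\eqref{eq:Xi} it is
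a white noise shifted by $\vartheta(X^0)=\beta e^{-\eta r/2}C_{X^0_t}(r)$, which
is bounded in $L^2_T$. Thus $\rho^\vartheta(F)$ is the conditional expectation
of $\rho^\beta_T(F)$ given $(Y,\Xi^\eta)$, and
$\|\rho^\vartheta(F)\|\le\|\rho^\beta_T(F)\|$. Now
$\la C_x(r),C_{x'}(r)\ra=\sum_{q\in\cH^2}|c_q|^2\cos(r\omega_q)$. By
Eq.~\eqref{eq:occ},
\[
\la\vartheta(X^0),\vartheta(X^{0\prime})\ra
=\beta^2\sum_{q\in\cH^2}\int_0^T|c_q(\bX^0)|^2
\frac{\eta}{\eta^2+\omega_q(\bX^0)^2}\,dt
\longrightarrow\beta^2\Lambda\qquad(\eta\to0).
\]
Eq.~\eqref{eq:second0} and Fatou's lemma give
$\|\rho^\beta_T(F)\|^2\ge\mathfrak m(F)$. So the two second moments are equal.
Expanding the square, we obtain for every $G\in C_b(\mathcal O)$
\begin{equation}\label{eq:L2}
\E_{\Pe}\big|\rho^\eps_T(F)-G(O^\eps)\big|^2\to\|\rho^\beta_T(F)-G\|^2 .
\end{equation}

Letting localized functions increase to one proves absolute continuity, so
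$\rho^\beta_T(F)$ is defined for all bounded $F$. Cutting $F$ off outside the
ball of radius $K$ changes $\rho^\eps_T(F)$ in $L^1(\Pe)$ by at most
$\|F\|_\infty\Q(\sup|X^\eps|>K)$, and similarly in the limit model. Combine this
with Eq.~\eqref{eq:L2} and linearity. For every $F\in C_b(\cC)$ and $\delta>0$,
we find $G_F\in C_b(\mathcal O)$ with
\[
\E_{\Po}|\rho^\beta_T(F)-G_F|<\delta,\qquad
\limsup_\eps\E_{\Pe}|\rho^\eps_T(F)-G_F(O^\eps)|<\delta .
\]
By Eq.~\eqref{eq:KS}, the two expectations in Eq.~\eqref{eq:key} are
\[
\E_{\Pe}\big|\rho^\eps_T(F)-G(O^\eps)\rho^\eps_T(1)\big|
\qquad\text{and}\qquad
\E_{\Po}\big|\rho^\beta_T(F)-G\rho^\beta_T(1)\big| .
\]
Up to errors $(1+\|G\|_\infty)\delta$, both are expectations of the bounded
continuous function $|G_F-GG_1|$. So Eq.~\eqref{eq:key} follows from
Lemma~\ref{lem:lag}.

For the last claim, apply Lusin's theorem to
$y\mapsto G(y,\cdot)\in C(\R^N)$, followed by Tietze's extension theorem. Then
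$G$ agrees with a continuous function having the same bound, except for $y$ in a
set of arbitrarily small Wiener measure. Since $Y^\eps$ has Wiener law under
every $\Pe$, the expectation of $|G_F-GG_1|$ still converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Choose $G\in C_b(\mathcal O)$ making the right side of Eq.~\eqref{eq:key}
small. Together with Lemma~\ref{lem:lag}, this gives the joint convergence in
law of $X^\eps$, $Y^\eps$ and any finite family $\pi^\eps_T(F_j)$. The random
measures $\pi^\eps_T$ are tight because their means, the laws of $X^\eps$, are
tight. This proves the first claim.

By Eq.~\eqref{eq:reduced}, $\pi^{\eps,N}_T(F)=G^N(O^\eps)$ for a function $G^N$
of the second type in Lemma~\ref{lem:suff}. Bayes' formula gives
$G^N(O^0)=\E[F(X^0)\,|\,Y^0,\Xi(\psi_1),\dots,\Xi(\psi_N)]$. The second claim
follows from Eq.~\eqref{eq:key} and martingale convergence.

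(b) Absolute continuity is in Lemma~\ref{lem:suff}. Take an orthonormal basis
$(e_j)$ of $L^2((0,\infty);\R^{d\times d})$, each element supported between two
consecutive integers. The processes $\Xi(1_{[0,t]}\otimes e_j)$, $j\le N$, are
ordinary observations, with bounded sensors $\beta\la e_j,C_x\ra$ and
independent Brownian noises. Let $\rho^N$ be the unnormalized filter given these
and $Y^0$. Its classical Zakai equation \cite{BC09} is Eq.~\eqref{eq:zakai} with
$C_x$ replaced by $\sum_{j\le N}\la e_j,C_x\ra e_j$.

For bounded $\varphi$, $\rho^N_t(\varphi)$ is a conditional expectation of
$\rho^\beta_t(\varphi)$. It converges to $\rho^\beta_t(\varphi)$ in $L^1(\Po)$
for each $t$, and hence in $L^1(dt\otimes\Po)$. So the martingale parts of the
equations converge in $L^1$ at time $T$, and therefore uniformly in probability.
It follows that their integrands are Cauchy in probability in
$L^2([0,T];\R^d)\oplus L^2_T$. Identifying the limit coordinate by coordinate
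gives (b).

(c) By Eq.~\eqref{eq:key}, the error of the averaged filter converges to
$\E|\pi^\beta_T(F)-\bar\pi_T[Y^0](F)|$. If $\beta=0$ this is zero, since $\Xi$ is
then independent of $(X^0,Y^0)$.

Let $\beta>0$, and suppose that the limit is zero for all $t\le T$ and
$\varphi\in C^2_b$. Then
$\rho^\beta_t(\varphi)=\bar\pi_t[Y](\varphi)\,\rho^\beta_t(1)$, $\Po$-a.s. The
first factor is an It\^o process driven by $Y$ alone. Comparing the integrands
against $\Xi$ in Eq.~\eqref{eq:zakai}, we find that almost surely in the limit
model, for almost every $s$,
\[
\pi^\beta_s(\varphi\,C_\cdot(r))=\pi^\beta_s(\varphi)\,\pi^\beta_s(C_\cdot(r))
\]
for all $r$ and all $\varphi$ in a countable determining class. Hence
$C_{X^0_s}(r)=\pi^\beta_s(C_\cdot(r))$, which is square integrable in $r$ by
(b). A square integrable trigonometric sum is zero. But
$\operatorname{tr}C_x(0)$ is the mean of $|h(x,\cdot)|^2$, which is positive.
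This is a contradiction.

(d) The map $\theta=(\theta_i):\cC\to\R^{\mathbb N}$ is continuous and
injective, so $F$ is a Borel function of $\theta$ by the Lusin--Souslin theorem.
Choose $G\in C_b(\R^{\mathbb N})$ with $\E|F(X^0)-G(\theta(X^0))|<\delta$. The
variable $G^\eps=G((\Xi^\eps(\psi_i)/\beta_\eps)_i)$ is
$\mathcal Y^\eps_T$-measurable, so
$\E_\Q|\pi^\eps_T(F)-F(X^\eps)|\le2\E_\Q|G^\eps-F(X^\eps)|$. By
Lemma~\ref{lem:lag} and Eq.~\eqref{eq:single}, this is eventually below
$2\delta$.
\end{proof}

\section{Analysis of the Frequency Tracking Model}\label{sec:fm}

\subsection{Identification of the Limit}

\begin{proof}[Proof of Theorem~\ref{thm:fm}(a)]
For Eq.~\eqref{eq:fm}, $Y^0$ is independent of $(X^0,\Xi)$, and
$C_x(r)=\frac12\mathrm{Rot}(rx)$, where $\mathrm{Rot}$ is the planar rotation
matrix. By Plancherel's theorem,
\[
(Jg)(t,r)=(2\pi)^{-1/2}\int_\R g(t,x)\,\mathrm{Rot}(rx)\,dx
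\]
defines an isometry from real $L^2((0,T)\times\R)$ into $L^2_T$. So
$\mathcal W=\Xi\circ J$ is a space--time white noise under $\Po$.

Let $\psi$ have bounded support, contained in the times $s\le t$. Then $J^*\psi$
is given by an absolutely convergent integral in $r$, and
$\beta\theta_\psi(x)=\nu\int_0^t(J^*\psi)(s,x_s)\,ds$. The chaos expansion of
$u$ is the Dyson series of the Feynman--Kac formula, so
\[
\E_{\Po}\Big[e^{\Xi(\psi)-\|\psi\|^2/2}\int\varphi\,u_t\,dx\Big]
=\E\Big[\varphi(X^0_t)\,e^{\nu\int_0^t(J^*\psi)(s,X^0_s)ds}\Big]
=\E\Big[\varphi(X^0_t)\,e^{\Xi(\psi)-\|\psi\|^2/2}\Big].
\]
The last expectation is taken in the model of Eq.~\eqref{eq:Xi}. Laplace
transforms determine finite measures, so $\int\varphi\,u_t\,dx$ is the density
$\rho^\beta_t(\varphi)$. This is the shift representation of
\cite[Theorem 4]{QRV22}.
\end{proof}

\subsection{Long Time Behavior of the Limit Filter}

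From now on $\beta=\sqrt{2/\pi}$, so that $\nu=1$. This subsection concerns only
the limit model, which is the planted polymer of \cite{KL24,GGLD26}. We derive
its steady state, and its forgetting of the prior, in the form needed for
Theorem~\ref{thm:fm}(b).

Let $K(y,x)=K_t(y,x)$ be the Green's function of Eq.~\eqref{eq:she} from $(0,y)$
to $(t,x)$. Let $g_t$ be the heat kernel, and let $\sB$ be an independent
two-sided Brownian motion. We use the following known facts, under $\Po$.
\begin{enumerate}[(F1)]
\item $K$ is continuous, positive and covariant under spatial shifts of the
noise. If $u_0$ is a positive continuous function of at most exponential growth,
then $\int u_0(y)K(y,\cdot)\,dy$ is positive and continuous, and is the solution
started from $u_0$. The law of $K(y,x)/g_t(x-y)$ does not depend on $x,y$. It
has mean one and finite moments of all positive and negative orders
\cite{AJRS22,MF14}.
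\item $K(y,x)K(y',x')\ge K(y,x')K(y',x)$ if $y<y'$ and $x<x'$ \cite{AJRS22}.
\item For independent Brownian motions $X,X'$ started at $y,y'$
\cite{BC95},
\[
\E[K(y,x)K(y',x')]\,dx\,dx'
=\E\big[e^{\int_0^t\delta(X_s-X'_s)ds};\,X_t\in dx,\,X'_t\in dx'\big].
\]
\item If $u_0(y)=e^{\sB(y)+cy}$ with $c\in\R$, then $u_t/u_t(0)$ has the law of
$u_0$ \cite{BG97,FQ15}.
\item Let $v_0(y)=e^{\sB(y)-|y|/2}$, and write $\mean v=\int yv\,dy/\int v\,dy$.
Then $\E(\mean v_0)^2=16\zeta(3)$ \cite{RS95}.
\end{enumerate}
The function $v_0$ is the limiting likelihood ratio of the change-point problem
\cite{IH81}. Put $v_t=\int v_0(y)K(y,\cdot)\,dy$. Call a nonnegative measurable
functional $\Psi$ \emph{scale free} if $\Psi(cv)=\Psi(v)$ for all $c>0$. By
Girsanov's theorem, weighting by $v_0(a)$ moves the kink in the drift of
$\log v_0$ from $0$ to $a$. This gives the identity behind the stationarity of
the Brown--Resnick process \cite{BR77}:
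\begin{equation}\label{eq:BR}
\E[v_0(a)\Psi(v_0)]=\E[\Psi(v_0(\cdot-a))]\qquad\text{for scale free }\Psi .
\end{equation}

\begin{lemma}\label{lem:inv}
For scale free $\Psi$, $\ \E[v_t(0)\Psi(v_t)]=\E[\Psi(v_0)]$.
\end{lemma}

\begin{proof}
Take points $x_0=0,x_1,\dots,x_k$ and exponents $a_i\ge0$ with $\sum a_i=1$. Put
$P(v)=\prod v(x_i)^{a_i}$. It suffices to prove $\E P(v_t)=\E P(v_0)$. Indeed,
this identifies on an open set the Laplace transform of
$(\log(v_t(x_i)/v_t(0)))_{i\ge1}$ under the weight $v_t(0)$.

For $R\ge0$, let $u^R$ be the solution started from
$u^R_0(y)=v_0(y)e^{(y-R)^+}$. In particular $u^0_0(y)=e^{\sB(y)+y/2}$, and (F4)
gives
\[
\E\big[P(u^0_t)/u^0_t(R)\big]=\E\big[P(u^0_0)/u^0_0(R)\big].
\]
The variable $1/u^0_0(R)=e^{-\sB(R)-R/2}$ is the Girsanov density that turns
$u^0_0$ into $u^R_0$. So for $R\ge\max x_i$,
\begin{equation}\label{eq:tilt}
\E\big[P(u^R_t)\,u^R_0(R)/u^R_t(R)\big]=\E P(v_0).
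\end{equation}
As $R\to\infty$, $P(u^R_t)$ decreases to $P(v_t)$, and it is dominated by
$P(u^0_t)\in L^2$. The ratio $u^R_0(R)/u^R_t(R)$ is obtained from
\[
I_R=\Big(\int K(y,0)\,e^{\sB(y)+\min(|y|/2,\,R+y/2)}\,dy\Big)^{-1}
\]
by shifting the noise and the increments of $\sB$ by $R$. The variables $I_R$
decrease to a limit $I_\infty$. They are dominated by $I_0$, which is in $L^2$
because (F1) and Jensen's inequality give
\[
\E I_0^2\le\int g_t(y)\,\E\big[(K(y,0)/g_t(y))^{-2}\big]\,
\E\big[e^{-2\sB(y)-y}\big]dy<\infty .
\]
Both convergences therefore hold in $L^2$. Spatial shifts of white noise are
mixing, so Eq.~\eqref{eq:tilt} yields $\E P(v_t)\,\E I_\infty=\E P(v_0)$. For
$a_0=1$ we have $\E v_t(0)=1=v_0(0)$, and hence $\E I_\infty=1$.
\end{proof}

Let $\kappa(y)=\int K(y,x)\,dx$. For a finite nonzero measure $\mu$, let $p^\mu$
be the probability density proportional to $\int\mu(dy)K(y,\cdot)$, and write
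$p^y=p^{\delta_y}$. Theorem~\ref{thm:fm}(a), applied to point masses, shows that
with prior $\mu$ the joint law of $(X^0_0,X^0_t,\Xi)$ is
$\mu(dy)K(y,x)\,dx\,d\Po$. The filter is $p^\mu$, and it becomes $p^{X^0_0}$ if
the initial state is revealed.

\begin{lemma}\label{lem:forget}
For every finite nonzero measure $\mu$,
\[
\E_{\Po}\int\kappa(y)\,\|p^y-p^\mu\|_1\,\mu(dy)
\le2\Big(\iint\Big(1\wedge\frac{|y-y'|}{\sqrt t}\Big)\mu(dy)\mu(dy')\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\Delta(y,y')=\iint|K(y,x)K(y',x')-K(y,x')K(y',x)|\,dx\,dx'$. By (F2), the
determinant has a fixed sign on $\{x<x'\}$, so its absolute mean can be computed
from (F3). As in \cite{KM59}, exchange the two paths after their first meeting.
This preserves the local time, so the pairs that meet cancel. The other pairs
have zero local time. Hence
\[
\E\Delta(y,y')=2\,\mathbb{P}(X,X'\text{ do not meet before }t)
\le2\big(1\wedge|y-y'|/\sqrt t\big).
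\]
Let $V=\int\kappa\,d\mu$, and let $S$ be the integral on the left side of the
claim. By the definition of $p^\mu$,
$\kappa(y)\|p^y-p^\mu\|_1\le V^{-1}\int\Delta(y,y')\mu(dy')$. So
$S\le V^{-1}\iint\Delta\,d\mu\,d\mu$. Also $S\le2V$. Multiplying gives
$S^2\le2\iint\Delta\,d\mu\,d\mu$, and we take expectations.
\end{proof}

Let $e_t(\mu)$ be the mean square error of the limit filter with prior $\mu$.

\begin{lemma}\label{lem:steady}
We have $e_t(\delta_0)\le16\zeta(3)$, and $e_t(\delta_0)\to16\zeta(3)$ as
$t\to\infty$.
\end{lemma}

\begin{proof}
Start the signal at $0$. Compare its filter $p^0$ with
$p^{v_0}=v_t/\int v_t$, which uses the independent random prior $v_0(y)\,dy$. We
claim that $p^{v_0}(X^0_t+\cdot)$ has the law of $\bar v=v_0/\int v_0$. For scale
free $\Psi$, shift the noise by $x$, and then apply Eq.~\eqref{eq:BR} with
$a=-x$ and Lemma~\ref{lem:inv}:
\begin{align*}
\int\E\big[K(0,x)\Psi(v_t(x+\cdot))\big]dx
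&=\int\E\Big[K(-x,0)\,\Psi\Big(\int v_0(y+x)K(y,\cdot)\,dy\Big)\Big]dx\\
&=\int\E\big[v_0(-x)K(-x,0)\Psi(v_t)\big]dx
=\E[v_t(0)\Psi(v_t)]=\E\Psi(v_0).
\end{align*}
This proves the claim. By (F5), the randomized estimator $\mean v_t$ has mean
square error $16\zeta(3)$, which gives the upper bound.

The expected distance between the two filters is
$d_t=\E[\kappa(0)\|p^0-p^{v_0}\|_1]$. Shifting by $a$ and using
Eq.~\eqref{eq:BR} gives $d_t=\E[v_0(a)\kappa(a)\|p^a-p^{v_0}\|_1]$ for every
$a$. Integrate this over $a\in[0,1]$ and condition on $v_0$. The conditional
expectation tends to zero by Lemma~\ref{lem:forget}, since $\int v_0<\infty$. It
is at most $2\int_0^1v_0$, which is integrable. So $d_t\to0$, and
$p^0(X^0_t+\cdot)$ converges in law to $\bar v$ in $L^1(\R)$.

The variance of a density is lower semicontinuous on $L^1$, so
$\liminf e_t(\delta_0)\ge\E\operatorname{Var}(\bar v)$. Finally, apply
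Eq.~\eqref{eq:BR} to $\Psi(v)=v(0)(a-\mean v)^2/\int v$ and integrate over $a$:
\[
\E\operatorname{Var}(\bar v)=\int\E\big[\bar v(a)(a-\mean v_0)^2\big]da
=\int\E\big[\bar v(-a)(\mean v_0)^2\big]da=16\zeta(3).\qedhere
\]
\end{proof}

\subsection{Estimates Uniform in Time}\label{sec:uniform}

To exchange the limits in $\eps$ and $t$ we need a crude error bound for the
original system, uniform in both. We obtain it by running a cross-product
frequency discriminator \cite{Nat84} on successively shorter windows. Identify
$\R^2$ with $\mathbb{C}$, so that $dY=\lambda e^{iZ}dt+dU$.

\begin{lemma}\label{lem:rough}
Consider Eq.~\eqref{eq:fm} with $\eps\le1$ and $\eps\lambda^2=\sqrt{2/\pi}$.
Suppose $\|X_0\|_p\le A_p<\infty$ for all $p$. Then, for all $p\ge1$ and
$t\ge0$,
\[
\big\|X_t-\E[X_t\,|\,Y_s,s\le t]\big\|_p\le C_p ,
\]
where $C_p$ depends only on $p$ and the family $(A_{p'})_{p'}$.
\end{lemma}

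\begin{proof}
The $L^p$ error of the conditional mean is at most twice that of any estimator,
so it suffices to construct one. For $t<4$ use the estimator $0$. Otherwise let
$4^J\le t<4^{J+1}$ and $t_j=t-4^j$. We define estimates $\hat x_j$ of $X_{t_j}$,
measurable with respect to the observations up to $t_j$, starting from
$\hat x_J=0$.

Given $\hat x_j$ with $j\ge1$, split $[t_j,t_{j-1}]$ into $2N$ consecutive
intervals $I_k$ of equal length $\delta$, with
$\frac12\eps^23^{-j}\le\delta\le\eps^23^{-j}$. Thus $N\asymp12^j\eps^{-2}$. Put
\[
\eta_k=\frac1{\lambda\delta}\int_{I_k}e^{-i\hat x_js/\eps^2}dY_s,\qquad
S=\frac1N\sum_{k=1}^N\eta_{2k}\overline{\eta_{2k-1}},\qquad
\hat x_{j-1}=\hat x_j+\frac{\eps^2}\delta\arg S ,
\]
with $\arg S\in(-\pi,\pi]$. Note that $|\hat x_{j-1}-\hat x_j|\le2\pi\,3^j$.

Condition on the whole signal and on the observations up to $t_j$. The $\eta_k$
are then independent Gaussians, with means of modulus at most one and variance
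$2/(\lambda^2\delta)\asymp3^j/\eps$. Let $\bar S$ be the conditional mean of
$S$. The Marcinkiewicz--Zygmund inequality gives
\[
\|S-\bar S\|_p\le C_pN^{-1/2}\,3^j/\eps\le C_p(3/4)^{j/2}.
\]
Let $d_j=X_{t_j}-\hat x_j$ and $\phi=d_j\delta/\eps^2$, and let $o_j$ be the
oscillation of $X$ on $[t_j,t_{j-1}]$, so that $\|o_j\|_p\le C_p2^j$. The
conditional mean of $\eta_{2k}\overline{\eta_{2k-1}}$ is the average of
$\exp(i\eps^{-2}\int_{s'}^s(X_r-\hat x_j)\,dr)$ over $s\in I_{2k}$ and
$s'\in I_{2k-1}$. Hence
\[
|\bar S-\mathsf g(\phi)|\le2\cdot3^{-j}o_j,\qquad
\mathsf g(\phi)=e^{i\phi}\Big(\frac{\sin(\phi/2)}{\phi/2}\Big)^2 .
\]
On the event $E_j=\{|d_j|\le3^j\}$ we have $|\phi|\le1$, and therefore
$|\arg S-\phi|\le C|S-\mathsf g(\phi)|$. Since
$|d_{j-1}|\le o_j+2\cdot3^j|\arg S-\phi|$, we obtain
$\|1_{E_j}d_{j-1}\|_p\le C_p3^j(3/4)^{j/2}$.

Markov's inequality with a large exponent now gives
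$\Q(E_j\setminus E_{j-1})\le C_p3^{-jp}$ for every $p$. Likewise
$\Q(E_J^c)\le C_p3^{-Jp}$, because $\|X_{t_J}\|_p\le C_p2^J$ for every $p$.
Summing, $\Q(E_j^c)\le C_p3^{-jp}$ for $0\le j\le J$. On $E_j$ we have
$|X_t-\hat x_0|\le C3^j+|X_t-X_{t_j}|$. So
\[
\Q\big(|X_t-\hat x_0|>C3^j\big)\le C_p3^{-jp}
\]
for $j\le J$. This also holds for $j>J$, since $|\hat x_0|\le C3^J$ and
$\|X_t\|_p\le C_p2^J$. All moments of $X_t-\hat x_0$ are therefore bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fm}(b)]
Brownian scaling gives
$\mse(\eps,\lambda,t)=c^2\mse(\eps c^{-3/2},\lambda c,tc^{-2})$ for $c>0$. Take
$c=(2/\pi)\,\eps^{-2}\lambda^{-4}$. The rescaled parameters satisfy
\[
\eps\lambda^2=\sqrt{2/\pi},\qquad\eps\to0,\qquad t\to\infty ,
\]
and it remains to prove that $\mse\to16\zeta(3)$ along such a sequence.

Fix $T$. Whenever the initial laws converge and have uniformly bounded moments
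of every order, Theorem~\ref{thm:main}(a) and a truncation of $X_T$ show that
the error of the conditional mean at time $T$ converges in law, together with
its moments.

Let $a$ and $\phi$ be measurable with respect to the signal and observation up
to time $t-T$, and define for $s\le T$
\[
X'_s=X_{t-T+s}-a,\qquad Z'_s=Z_{t-T+s}-\phi-as/\eps^2,\qquad
dY'_s=e^{-i\phi-ias/\eps^2}\,dY_{t-T+s}.
\]
This triple solves Eq.~\eqref{eq:fm}, with noises independent of the past.

\emph{Lower bound.} Reveal the whole past up to $t-T$, and take
$(a,\phi)=(X_{t-T},Z_{t-T})$. This shows that
$\mse(\eps,\lambda,t)\ge\mse(\eps,\lambda,T)$. Hence
$\liminf\mse\ge e_T(\delta_0)$.

\emph{Upper bound.} Take $\phi=0$ and $a=\E[X_{t-T}\,|\,Y_s,s\le t-T]$. By
Lemma~\ref{lem:rough}, the moments of $X'_0$ are bounded independently of
$\eps$, $t$ and $T$. Pass to a subsequence along which $\mse$ tends to its upper
limit and the law of $X'_0$ converges to some $\mu$. The estimator
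$a+\E[X'_T\,|\,Y']$ shows that $\limsup\mse\le e_T(\mu)$.

In the limit model with prior $\mu$, let $\hat X=\mean p^\mu$ and
$\check X=\mean p^{X^0_0}$ at time $T$. By orthogonality and translation
invariance,
\[
e_T(\mu)=e_T(\delta_0)+\E|\check X-\hat X|^2 .
\]
Lemma~\ref{lem:rough}, applied to the primed system, gives
$\E|X^0_T-\hat X|^4\le C$ with $C$ independent of $T$. By H\"older's inequality,
\[
|\check X-\hat X|\le
\Big(\int|x-\hat X|^4\big(p^{X^0_0}+p^\mu\big)dx\Big)^{1/4}
\|p^{X^0_0}-p^\mu\|_1^{3/4}.
\]
The integral has expectation $2\E|X^0_T-\hat X|^4$. Lemma~\ref{lem:forget} gives
$\E\|p^{X^0_0}-p^\mu\|_1\le CT^{-1/4}$. By the Cauchy--Schwarz inequality,
$\E|\check X-\hat X|^2\le CT^{-1/8}$. We have proved
\[
e_T(\delta_0)\le\liminf\mse\le\limsup\mse\le e_T(\delta_0)+CT^{-1/8}.
\]
Letting $T\to\infty$ and using Lemma~\ref{lem:steady} completes the proof.
\end{proof}

\end{document}
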